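# ERROR-CORRECTING CODES AT FINITE TEMPERATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic bound $R=\alpha_q(\delta)$ is the upper edge of the domain of limit parameters of $q$-ary codes. We show that it is the section $\beta=0$ of a continuous surface $R=\alpha_q(\delta,\beta)$, the equation of state of a hard-core gas of code words at inverse temperature $\beta$. For every $q$ and $0<\delta<1-1/q$ we compute this surface in two phases. In one of them the rate is exactly that of Gilbert and Varshamov. A third phase exists if and only if the asymptotic bound exceeds this rate. Our main result is a Singleton bound at finite temperature. In a rescaled limit $q\to\infty$, taken after the limit of large length, this bound is attained at an infinite sequence of temperatures, all but finitely many of which are proved to be phase transitions. We do not improve the numerical estimates of $\alpha_q(\delta)$ itself.

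**Contents.**

0. Introduction: codes and temperature
1. Spoiling crowded sets
2. Asymptotic surface: existence and continuity
3. The code domain and its phases
4. Singleton bound at finite temperature
5. Large alphabets: phase transitions and open problems

## 0. Introduction: codes and temperature

**0.1. Notation.** Let $A$ be an alphabet of $q\ge2$ letters, and let $d(x,y)$ be the Hamming distance on $A^n$. The *rate* of $C\subset A^n$ is $n^{-1}\log_q\#C$. Given $0<\delta\le1$, we call $C$ *admissible* if its distinct words are at distance at least $\delta n$. The empty set is admissible.

Shannon entropy $H$ and mutual information $I$ are taken with natural logarithms. We put
$$h(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta),\qquad H_q(\delta)=\frac{h(\delta)+\delta\ln(q-1)}{\ln q}.$$
For $\delta\le1-1/q$, a ball of radius $\delta n$ contains at most $q^{nH_q(\delta)}$ words.

**0.2. The asymptotic bound.** Let $\alpha_q(\delta)$ be the upper limit, as $n\to\infty$, of the largest rate of an admissible code. By the existence theorem of Manin [Man1], in the form given by Manin and Marcolli ([ManMar1], Theorem 2.2), this function is continuous, and the limit points of code parameters fill the domain $U_q=\{0\le R\le\alpha_q(\delta)\}$.

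For $\delta<1-1/q$, the Gilbert–Varshamov bound reads $\alpha_q(\delta)\ge1-H_q(\delta)$. It is strict for some $\delta$ when $q\ge46$ ([TsfaVlaZi], [ZiLi]), and for any given $\delta\in(0,1)$ when $q$ is large [Lia].

**0.3. Earlier thermodynamic interpretations.** The aim of [ManMar1] was to read $U_q$ as a phase diagram. In Proposition 6.6 and §7 of that paper, one first chooses codes approaching a point of $U_q$. From them one builds a system whose critical inverse temperature is the rate of that point, and the systems for different points are then multiplied without interaction.

The lack of a statistical meaning for $\alpha_q$ was pointed out in [Man2]. Theorem 3.3.1 of [ManMar2] supplied one by weighting codes with their Kolmogorov complexity, which is uncomputable. We use instead one explicit interacting system, whose definition involves neither $\alpha_q$ nor any choice of codes.

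**0.4. The gas of code words.** As in [ManMar1], Proposition 4.7.3, give each code word the energy $n\ln q$. Let the words interact by excluding one another at distances below $\delta n$. For $\beta\ge0$, the Gibbs measure on admissible codes is
$$\mathbf P(C)=Z_n^{-1}q^{-\beta n\#C},\qquad Z_n=\sum_{C\ \mathrm{admissible}}q^{-\beta n\#C}.$$
There are exponentially many sites, so we take two logarithms and define the *asymptotic surface*
$$\alpha_q(\delta,\beta):=\limsup_{n\to\infty}\frac1n\log_q\ln Z_n .$$

Our first theorem extends the existence and continuity of the asymptotic bound to all temperatures, and divides the surface into phases.

**0.5. Theorem.** *Let $q\ge2$.*

*(i) The function $\alpha_q(\delta,\beta)$ is continuous on $(0,1]\times[0,\infty)$ and non-increasing in each argument, and $\alpha_q(\delta,0)=\alpha_q(\delta)$. If $\delta<1-1/q$ and $\beta<1$, then with probability tending to $1$ the random code has rate $n^{-1}\log_q\ln Z_n+O(n^{-1}\ln n)$.*

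*(ii) For $0<\delta<1-1/q$ there is a number $\beta_c=\beta_c(q,\delta)$, with $0\le\beta_c<H_q(\delta)$, such that*
$$\begin{aligned}
\alpha_q(\delta,\beta)&=1-\beta &&\text{for }\beta\ge H_q(\delta) &&\text{(gas)},\\
\alpha_q(\delta,\beta)&=1-H_q(\delta) &&\text{for }\beta_c\le\beta\le H_q(\delta) &&\text{(liquid)},\\
\alpha_q(\delta,\beta)&>1-H_q(\delta) &&\text{for }0\le\beta<\beta_c &&\text{(solid)}.
\end{aligned}$$
*One has $\beta_c>0$ if and only if $\alpha_q(\delta)>1-H_q(\delta)$.*

The names refer only to the behavior of the rate. No geometric order is asserted.

The main result concerns the inside of the solid phase. Fix $0<\delta<1$ and put $a=1-\delta$. For real $s\ge1$ let
$$v(s)=\begin{cases}\ln s,& s\le 1/a,\\ h(\delta)+\delta\ln(s-1),& s\ge 1/a.\end{cases}$$
This is an increasing homeomorphism of $[1,\infty)$ onto $[0,\infty)$. For integer $s$, it is the exponent of the volume of a ball of radius $\delta n$ over $s$ letters. We measure the distance to the Singleton line $R=1-\delta$ by
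$$D_q(b):=\bigl(1-\delta-\alpha_q(\delta,b/\ln q)\bigr)\ln q,\qquad b\ge0.$$

**0.6. Theorem.** *Fix $0<\delta<1$.*

*(i) For every $q\ge2$ and every real $s\ge1$,*
$$D_q(v(s))\ge v(s)-\delta\ln s.$$

*(ii) The limit $D(b)=\lim_{q\to\infty}D_q(b)$ exists and is continuous and non-decreasing. For every integer $k\ge1$,*
$$D(v(k))=v(k)-\delta\ln k.$$

*(iii) For every integer $k>1/(1-\delta)$, the function $D$ is not differentiable at $v(k)$.*

*(iv) For fixed $0<\beta\le\delta/6$ and $q\to\infty$,*
$$\alpha_q(\delta,\beta)=1-H_q(\delta)+(1+o(1))\,\frac{\delta\,e^{h(\delta)/\delta}}{q^{\beta/\delta}\ln q}.$$
*In particular, $\beta_c(q,\delta)>\delta/6$ for all large $q$.*

Here $q$ runs through all integers, not only prime powers. The case $s=1$ of (i) is the classical Singleton bound.

**0.7. Related work and methods.** The hard-core gas in Hamming space is not new. Procacci and Scoppola [ProSco] recovered the Gilbert–Varshamov bound from its cluster expansion, and the formula for the gas phase is elementary. Parisi and Zamponi [ParZa] studied the binary gas by liquid state theory and conjectured a transition at high density. Ramezanpour and Zecchina [RaZe] treated it by the cavity method. These last two analyses are not rigorous.

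Theorem 0.5 is assembled from known tools: a partition lemma of Lovász [Lov], the Kleitman–Winston algorithm [KleWi], applied to codes in [BaTreWa], and the eigenvalue argument of Delsarte and Hoffman.

The new argument is the proof of Theorem 4.1, which counts the neighbors forced in a set exceeding the Singleton bound. The closest result known to us is Theorem 9 of Keevash and Long [KeLo]. It counts pairs at a given distance in sets of rate close to $1$, up to a small exponential loss. Theorem 4.1 applies at every rate above $1-\delta$, and its exponent is sharp for integer $s$. One step of its proof is the conditioning argument of Montanari [Mon] and Raghavendra–Tan [RagTa].

## 1. Spoiling crowded sets

**1.1. Crowding.** Given a real $d>0$, call two words *close* if their distance is less than $d$. Each word is close to itself. The *crowding* of $S\subset A^n$ is
$$\Delta(S):=\max_{x\in S}\#\{z\in S\mid z\text{ is close to }x\}.$$
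Unless stated otherwise, $d=\delta n$.

For real $L\ge1$, let $B_q(n,d,L)$ be the largest cardinality of a set with $\Delta(S)\le L$. It is non-increasing in $d$ and non-decreasing in $L$. The case $L=1$ is that of codes.

**1.2. Lemma.** *(i) $B_q(n-1,d,L)\ge B_q(n,d,L)/q$.*

*(ii) $B_q(n,d,mL)\le mB_q(n,d,L)$ for positive integers $m,L$.*

*(iii) If $q\ge Qr$, then $B_q(n,d,L)\ge B_Q(n,d,1)B_r(n,d,L)$.*

**Proof.** (i) Keep the words with the most frequent last letter, and delete that letter.

(ii) Split a set of crowding at most $mL$ into $m$ parts, minimizing the number of close pairs inside the parts [Lov]. A word is close to at most $mL-1$ other words. By minimality, at most $(mL-1)/m<L$ of them lie in its own part. Hence every part has crowding at most $L$.

(iii) Take the product of the two sets over the product of the alphabets. Close words have the same first component. ∎

By (ii), for every $S$ and every integer $L\ge1$,
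$$\#S\le\lceil\Delta(S)/L\rceil\,B_q(n,d,L).\tag{1.1}$$

## 2. Asymptotic surface: existence and continuity

Fix $q,\delta,\beta$ and put
$$\lambda=q^{-\beta n},\qquad L=\lfloor1/\lambda\rfloor,\qquad B=B_q(n,\delta n,L),\qquad M=\lambda B.$$
Thus $1/2\le\lambda L\le1$.

**2.1. Proposition.** *We have $M/3\le\ln Z_n\le O(n^2M)$. If $M\to\infty$, then $M/n^2\le\#C\le n^3M$ with probability tending to $1$.*

**Proof.** Take a set of $B$ words with crowding at most $L$, and choose words of an admissible code from it one at a time. Each choice excludes at most $L$ words, and $\lambda(B-iL)\ge M-i$. Therefore
$$Z_n\ge\sum_{j\ge0}\frac1{j!}\prod_{i=0}^{j-1}\max(M-i,0)\ge\max\bigl(1+M,\,2^{\lfloor M\rfloor}\bigr)\ge e^{M/3}.$$
The codes with at most $M/n^2$ words have total weight at most $(q^n+1)^{M/n^2}=e^{O(M/n)}$. This proves both lower bounds.

For the upper bounds, (1.1) shows that any set $W$ with $\#W>2B$ satisfies
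$$\Delta(W)\ge L\,\#W/(2B)\ge\#W/(4M).$$
Order $A^n$. Given an admissible $C$, start from $W=A^n$ and $F=\emptyset$. While $\#W>2B$, take the first word $x\in W$ at which $\Delta(W)$ is attained. If $x\notin C$, delete it from $W$. If $x\in C$, add it to $F$ and delete from $W$ all words close to it.

At the end $F\subset C\subset F\cup W$. The final $W$ is determined by $F$, since running the procedure on $F$ gives the same steps. Each addition to $F$ removes at least the fraction $1/(4M)$ of $W$, so $\#F\le4Mn\ln q+1$. If $\beta\le1$, then $B\ge L$ and $M\ge1/2$. If $\beta>1$, then $B=q^n$ and $F$ is empty. In both cases $\#F=O(nM)$. Summing over $F$, we get
$$\sum_C(e\lambda)^{\#C}\le\bigl(e(q^n+1)\bigr)^{O(nM)}(1+e\lambda)^{2B}=e^{O(n^2M)}.$$
This bounds $Z_n$, and it gives $\mathbf P(\#C>n^3M)\le e^{-n^3M+O(n^2M)}$. ∎

**2.2. Proof of Theorem 0.5 (i).** By Proposition 2.1,
$$\alpha_q(\delta,\beta)=\limsup_{n\to\infty}\frac1n\log_qB_q(n,\delta n,q^{\beta n})-\beta.\tag{2.1}$$
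This gives the value at $\beta=0$ and the monotonicity in $\delta$. Lemma 1.2 (ii) and the monotonicity of $B_q$ in $L$ give
$$0\le\alpha_q(\delta,\beta)-\alpha_q(\delta,\beta')\le\beta'-\beta\qquad(\beta\le\beta').\tag{2.2}$$

Let $\delta<\delta'\le1$ and $t=\delta/\delta'$. Use Lemma 1.2 (i) to pass from length $n$ to length $\lfloor tn\rfloor$. For every $\beta'>\beta/t$ we obtain
$$t\bigl(\alpha_q(\delta',\beta')+\beta'\bigr)\ge\alpha_q(\delta,\beta)+\beta-(1-t).$$
Letting $\beta'\to\beta/t$ and using (2.2), we find
$$1-\alpha_q(\delta,\beta)\le1-\alpha_q(\delta',\beta)\le\frac{\delta'}{\delta}\bigl(1-\alpha_q(\delta,\beta)\bigr).$$
Together with (2.2), this proves joint continuity.

Finally, for $\delta<1-1/q$, apply (1.1) to $S=A^n$:
$$M\ge\frac{q^n}{2(q^{nH_q(\delta)}+q^{\beta n})}.\tag{2.3}$$
If $\beta<1$, then $M\to\infty$, and Proposition 2.1 gives the assertion about the random code. ∎

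## 3. The code domain and its phases

In this section $0<\delta<1-1/q$.

**3.1. Krawtchouk polynomials.** We need two standard facts (see [Lev]). First, the graph joining words at distance exactly $k$ has eigenvalues $K_k(j)$, $0\le j\le n$, where
$$\sum_kK_k(j)z^k=(1+(q-1)z)^{n-j}(1-z)^j.$$
Its degree is $K_k(0)$. Second, if $k/n\to\delta$, the smallest zero of the polynomial $K_k$ is $(\gamma+o(1))n$, where
$$\gamma=q^{-1}\bigl(\sqrt{(q-1)(1-\delta)}-\sqrt\delta\bigr)^2>0.$$

Put $r=\delta/((q-1)(1-\delta))<1$ and $\rho=1+(q-1)r$. Let $\kappa=(1+r)/\rho$ for $q\ge3$, and $\kappa=(1+r^2)/\rho^2$ for $q=2$. In both cases $\kappa<1$, so that
$$\beta_1(\delta):=H_q(\delta)+\gamma\log_q\kappa<H_q(\delta).$$

**3.2. Lemma.** *If $\beta\ge0$ and $\beta\ge\beta_1(\delta)$, then $\alpha_q(\delta,\beta)\le1-H_q(\delta)$.*

**Proof.** Let $k$ be the largest even integer below $\delta n$. For $q=2$ we have $K_k(n-j)=K_k(j)$, so in that case we need only consider $j\le n/2$.

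On the circle $|z|=r$, the generating function has modulus at most $\rho^n\kappa^j$. For $q=2$, this is seen by writing it as $(1+z)^{n-2j}(1-z^2)^j$. Cauchy's estimate gives
$$|K_k(j)|\le r^{-k}\rho^n\kappa^j\le q^{nH_q(\delta)}\kappa^j.$$
Negative eigenvalues occur only for $j\ge(\gamma-o(1))n$. Hence all eigenvalues are at least $-\Lambda$, where $\Lambda=q^{n\beta_1(\delta)+o(n)}$.

Split the indicator of $S$ into a constant and a function of mean zero, and count the ordered pairs of $S$ at distance $k$. This gives
$$\Delta(S)\,\#S\ge K_k(0)q^{-n}(\#S)^2-\Lambda\,\#S.$$
Thus $\#S\le q^n(\Delta(S)+\Lambda)/K_k(0)$. Since $K_k(0)=q^{nH_q(\delta)+o(n)}$, the lemma follows from (2.1). ∎

**3.3. Proof of Theorem 0.5 (ii).** If $\beta\ge H_q(\delta)$, the whole space has crowding at most $q^{\beta n}$, and (2.1) gives $1-\beta$.

If $\beta\le H_q(\delta)$, then (2.3) gives $\alpha_q(\delta,\beta)\ge1-H_q(\delta)$. By continuity and monotonicity, equality holds exactly on an interval $[\beta_c,H_q(\delta)]$. Lemma 3.2 shows that $\beta_c\le\max(0,\beta_1(\delta))<H_q(\delta)$. The last assertion follows by putting $\beta=0$. ∎

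**3.4. Corollary.** *(i) As $\beta$ runs through $[0,1]$, the point $(\alpha_q(\delta,\beta),\delta)$ runs through the whole section of $U_q$ over $\delta$. The gas fills the part below the Gilbert–Varshamov curve, the liquid is mapped to this curve, and the solid fills the part above it.*

*(ii) For $0<\beta<1$, the curve $\delta\mapsto\alpha_q(\delta,\beta)$ is not everywhere differentiable, and it is neither convex nor concave.*

**Proof.** Part (i) follows from Theorem 0.5. For (ii), let $H_q(\delta_0)=\beta$ with $\delta_0<1-1/q$. Since $\beta_1$ is continuous, near $\delta_0$ the curve equals $\min(1-\beta,1-H_q(\delta))$. This function has a concave corner at $\delta_0$ and is strictly convex just to the right of it. ∎

Part (ii) answers the finite temperature version of [ManMar1], Problem 2.4. The original problem is the case $\beta=0$, which we do not settle.

## 4. Singleton bound at finite temperature

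**4.1. Theorem.** *Fix $q\ge2$, $0<\delta<1$ and a real $s>1$. Suppose that for infinitely many $n$ we are given sets $S_n\subset A^n$ with*
$$\#S_n\ge q^{(1-\delta)n}s^{\delta n}.$$
*Put $b=\liminf n^{-1}\ln\Delta(S_n)$.*

*(i) We have $b\ge v(s)$.*

*(ii) For each integer $k>1/(1-\delta)$ there is a constant $c=c(k,\delta)>0$, independent of $q$, such that $b\ge v(s)+c|s-k|$ whenever $|s-k|\le c$.*

To find neighbors of a word, we erase about $\delta n$ of its letters and complete it at random inside $S_n$. The completion may stay too near the original word to give enough neighbors. So we first resample the remaining letters one at a time, and stop just before the distance reaches $\delta n$. The difficulty is to prevent the distance from jumping past this value.

**4.2. Resampling one letter.** Let $\pi$ be a probability vector of finite length. A *coupling* of $\pi$ is a symmetric non-negative matrix $\Gamma$ with row sums $\pi_i$. For $0<y\le1$ put
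$$F_y(\Gamma)=-\sum_{i,j}\Gamma_{ij}\ln\frac{\Gamma_{ij}}{\pi_i}+\ln y\sum_{i\ne j}\Gamma_{ij}.$$
Let $\Psi:\mathbf R\to\mathbf R$ be convex and non-decreasing. Call the pair $(y,\Psi)$ *good* if every $\pi$, of any length, has a coupling with $F_y(\Gamma)\ge\Psi(H(\pi))$.

The independent coupling shows that $(1,\mathrm{id})$ is good. This suffices for (i). The next lemma is needed only for (ii).

**4.2.1. Lemma.** *Let $k\ge2$ be an integer, $0<y<1$, and $\psi(u)=\ln(1-y+ye^u)$. For some $c_1=c_1(k,y)>0$, the pair $(y,\Psi)$ is good, where*
$$\Psi(u)=\psi(\ln k)+\psi'(\ln k)(u-\ln k)+c_1|u-\ln k|.$$

**Proof.** All constants in this proof depend only on $k,y$. We may assume that all $\pi_i>0$.

We use matrix scaling, as in [Sin]. Let $m_{ii}=1$ and $m_{ij}=y$ for $i\ne j$. The function $\frac12\sum m_{ij}u_iu_j-\sum\pi_i\ln u_i$ attains its minimum on the open positive orthant. At the minimum, $\Gamma_{ij}=m_{ij}u_iu_j$ is a coupling. With $\mu_i=u_i/\sum_ju_j$, we get
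$$\pi_i=\mu_i\,\frac{y+(1-y)\mu_i}{y+(1-y)\sum_j\mu_j^2}\ge y\mu_i,\tag{4.1}$$
$$F_y(\Gamma)=\sum_i\pi_i\ln(\pi_i/u_i^2)=\sum_i\pi_i\,\psi(-\ln\mu_i).$$
Put
$$g_i=-\ln(k\mu_i),\qquad \bar g=\sum_i\pi_ig_i,\qquad J=\sum_i\pi_i\min(|g_i|,g_i^2).$$
Gibbs' inequality gives $\ln k+\bar g\ge H(\pi)$. Since $\psi''>0$, there is $c_2>0$ with
$$F_y(\Gamma)\ge\psi(\ln k)+\psi'(\ln k)\bar g+c_2J.$$
It is therefore enough to prove that $\bar g=O(J)$. Indeed, for small $c_1$ the function $\Psi$ is then non-decreasing, and $F_y(\Gamma)\ge\Psi(\ln k+\bar g)\ge\Psi(H(\pi))$.

Let $\varepsilon=1/(8k)$ and $E=\{i\mid|g_i|\le\varepsilon\}$. Using (4.1), we have
$$\sum_{i\notin E}\pi_i|g_i|\le J/\varepsilon,\qquad\sum_{i\notin E}\mu_i\le J/(y\varepsilon^2).\tag{4.2}$$
In particular $|\bar g|\le\varepsilon+J/\varepsilon$, so we may assume $J\le y\varepsilon^3$. The numbers $\mu_i$, $i\in E$, then lie in $[e^{-\varepsilon}/k,e^{\varepsilon}/k]$ and have sum in $[1-\varepsilon,1]$. This forces $\#E=k$.

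For $i\in E$ we have $\pi_i\ge y/(2k)$, hence $g_i^2=O(J)$. By (4.2), $\sum_Ee^{-g_i}=k-O(J)$, and so $\sum_Eg_i=O(J)$. Moreover, $\mu_i=1/k+O(\sqrt J)$ on $E$, and $\sum_j\mu_j^2=1/k+O(\sqrt J)$. By (4.1), $\pi_i=1/k+O(\sqrt J)$ on $E$. Thus $\sum_E\pi_ig_i=O(J)$, and (4.2) gives $\bar g=O(J)$. ∎

**4.3. Fragments.** In 4.3–4.6 we fix a good pair $(y,\Psi)$ and write $S=S_n$. Asymptotic notation refers to $n\to\infty$ and may depend on all the fixed data.

Let $X$ be uniform on $S$, and let $\sigma=(\sigma_1,\dots,\sigma_n)$ be an independent uniform ordering of the places. Put
$$e_i=H(X_{\sigma_i}\mid X_{\sigma_1},\dots,X_{\sigma_{i-1}},\sigma).$$
Then $0\le e_i\le\ln q$ and $\sum e_i=\ln\#S$. By symmetry,
$$e_i-e_{i+1}=I(X_{\sigma_i};X_{\sigma_{i+1}}\mid X_{\sigma_1},\dots,X_{\sigma_{i-1}},\sigma)\ge0.$$
Hence we can choose an integer $t\in(an,an+\sqrt n]$ with $e_t-e_{t+1}=O(n^{-1/2})$. Since $(n-t)e_t\ge\ln\#S-t\ln q$, the hypothesis on $S$ gives
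$$q^{-t}\#S\ge s^{n-t}e^{-o(n)},\qquad e_t\ge\ln s-o(1).\tag{4.3}$$

A *fragment* $\xi$ is the restriction of a word of $S$ to a set of places. Its *fibre* $S(\xi)$ consists of all words of $S$ extending it. For $Y$ uniform on $S(\xi)$, put
$$m(x,\xi)=\mathbf E\,d(x,Y),\qquad\mathrm{var}(\xi)=\max_{x\in A^n}\mathrm{Var}\,d(x,Y).$$
By Pinsker's inequality, the indicators of $Y_i\ne x_i$ and $Y_j\ne x_j$ have covariance at most $\sqrt{I(Y_i;Y_j)}$, whatever $x$ is. Let $\zeta$ be the restriction of $X$ to $\sigma_1,\dots,\sigma_{t-1}$. By Jensen's inequality,
$$\mathbf E\,\mathrm{var}(\zeta)\le n+n^2\sqrt{e_t-e_{t+1}}=O(n^{1.75}).$$

Call a fragment on $t-1$ places *pure* if its $\mathrm{var}$ is at most $n^{1.8}$. Thus $\zeta$ is pure with probability $1-o(1)$. Call a letter at a further place *heavy* for a fragment if it occurs there in at least the fraction $n^{-0.1}$ of the fibre.

Put $\eta=n^{0.95}$. Suppose that $\xi$ extends a pure $\zeta$ by one heavy letter. The mean of $(d(x,\cdot)-m(x,\zeta))^2$ over $S(\xi)$ is then at most $n^{0.1}n^{1.8}=\eta^2$. Consequently
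$$\mathrm{var}(\xi)\le\eta^2,\qquad|m(x,\xi)-m(x,\zeta)|\le\eta\quad\text{for all }x.\tag{4.4}$$

**4.4. A walk on fragments.** Let $T=\{\sigma_1,\dots,\sigma_t\}$. We define the *update* of a fragment on $T$ at a place $i\in T$.

Let $\zeta$ be its restriction to $T\setminus\{i\}$, and let $\pi$ be the distribution of the $i$-th letter in $S(\zeta)$. Take a coupling $\Gamma$ with $F_y(\Gamma)\ge\Psi(H(\pi))$, chosen once and for all for each $\pi$. Keep an off-diagonal entry of $\Gamma$ only if $\zeta$ is pure and both letters are heavy. Move every other off-diagonal entry to the diagonal of its row. This gives a coupling $\Gamma'$ of $\pi$. The update replaces the current letter $c$ by $c'$ with probability $\Gamma'_{cc'}/\pi_c$. It preserves the law of $X|_T$.

Let $\xi_0=X|_T$. Obtain $\xi_j$ from $\xi_{j-1}$ by an update, running cyclically through the places $\sigma_1,\dots,\sigma_t$. Define $V_j$ as minus the logarithm of the probability of the $j$-th transition, plus $\ln y$ if the letter changes.

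The sequence $(V_j)$ is stationary. Indeed, an update at $\sigma_1$, followed by a cyclic shift of $(\sigma_1,\dots,\sigma_t)$, preserves the joint law of this tuple and the fragment. Also $\mathbf EV_1^2=O(1)$ and $\mathbf EV_1=\mathbf EF_y(\Gamma')$.

For pure $\zeta$, the matrices $\Gamma$ and $\Gamma'$ differ by $O(n^{-0.1})$. For fixed $q$, the function $F_y$ is bounded and uniformly continuous. Since $\mathbf EH(\pi)=e_t$, Jensen's inequality and (4.3) give
$$\mathbf EV_1\ge\mathbf E\,\Psi(H(\pi))-o(1)\ge\Psi(\ln s)-o(1).$$

Fix $\epsilon>0$ and put $V_j'=V_j-\Psi(\ln s)+2\epsilon$. Let $G$ be the event that all partial sums $V_1'+\dots+V_j'$ are non-negative. The maximal ergodic theorem [Gar], applied to $(-V'_j)$, says that $\mathbf E[V_1'\,1_{G^c}]\le0$. For large $n$, therefore,
$$\epsilon\le\mathbf EV_1'\le\mathbf E[V_1'\,1_G]\le\bigl(\mathbf E(V_1')^2\;\mathbf P(G)\bigr)^{1/2}.$$
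So $\mathbf P(G)$ is bounded below by a positive constant.

**4.5. Stopping the walk.** An update changes the fragment only between heavy extensions of a pure fragment. By (4.4),
$$|m(X,\xi_j)-m(X,\xi_{j-1})|\le2\eta\quad\text{always}.\tag{4.5}$$
Moreover, with probability $1-o(1)$,
$$\mathrm{var}(\xi_j)\le\eta^2,\qquad\#S(\xi_j)\ge n^{-2}q^{-t}\#S\qquad(0\le j\le t).\tag{4.6}$$
For the first inequality, $\xi_0$ is a heavy extension of a pure fragment with probability $1-o(1)$, and so is every fragment reached by a change. For the second, each $\xi_j$ has the law of $X|_T$, which takes at most $q^t$ values for given $T$. The inequality thus fails with probability at most $n^{-2}$ for each $j$.

Put $\omega=\min(\delta,1-1/s)$, so that $v(s)=h(\omega)+\omega\ln(s-1)$. Let $\tau$ be the first $j\in\{0,\dots,t\}$ with $m(X,\xi_j)\ge\omega n-5\eta$, and let $\tau=t$ if there is none. Choose $Y$ uniformly in $S(\xi_\tau)$.

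Call the experiment *successful* if $G$ and (4.6) hold and $|d(X,Y)-m(X,\xi_\tau)|\le2\eta$. By Chebyshev's inequality, success has probability at least $\frac34(\mathbf P(G)-o(1))$. In case of success,
$$d(X,Y)<\delta n,\qquad\text{and either }\ \tau=t\ \text{ or }\ d(X,Y)\ge\omega n-7\eta.\tag{4.7}$$
Only the first inequality needs a check. If $\tau=0$, then $d(X,Y)\le n-t<\delta n$. If $\tau>0$, then (4.5) gives $m(X,\xi_\tau)<\omega n-3\eta$.

**4.6. Counting the endpoints.** Let $w_1$ and $w_2$ be the numbers of differences between $X$ and $Y$ inside and outside $T$. There are at most $(n+1)^3$ values of $(\tau,w_1,w_2)$. So, for large $n$, we can fix $x\in S$ and a triple $(j,w_1,w_2)$ such that, given $X=x$, success with this triple has probability at least $n^{-4}$. Put $w=w_1+w_2$.

We bound the contribution to this probability of a single endpoint $Y=z$, where $d(x,z)=w$. It has three factors.

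(a) Of the places where $x$ and $z$ differ, $w_1$ must be among $\sigma_1,\dots,\sigma_j$, and the others must be outside $T$. This has probability $\binom j{w_1}\binom{n-t}{w_2}/\binom nw$.

(b) Given $x,z,\sigma$, the path $\xi_0,\dots,\xi_j$ is determined, since no place is updated twice. Its probability is $y^{w_1}e^{-(V_1+\dots+V_j)}$. If the path is compatible with $G$, this is at most $y^{w_1}e^{-j\Psi(\ln s)+2\epsilon n}$.

(c) By (4.6) and (4.3), the word $z$ is then selected with probability at most $s^{t-n}e^{o(n)}$.

By (4.7), all these endpoints are close to $x$. Hence
$$\Delta(S)\ge e^{-2\epsilon n-o(n)}\,\Theta,\qquad
\Theta:=\binom nw\cdot\frac{e^{j\Psi(\ln s)}}{y^{w_1}\binom j{w_1}}\cdot\frac{s^{n-t}}{\binom{n-t}{w_2}}.\tag{4.8}$$

**4.7. Proof of Theorem 4.1 (i).** Use the pair $(1,\mathrm{id})$ and put $l=j+n-t\le n$. Since $\binom j{w_1}\binom{n-t}{w_2}\le\binom lw$, we have
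$$\Theta\ge s^l\binom nw\Big/\binom lw.$$
If $j=t$, the right side is $s^n\ge e^{nv(s)}$.

Otherwise $w\ge w_0:=\lfloor\omega n-7\eta\rfloor$. The ratio $\binom nw/\binom lw$ is non-decreasing in $w$, and $s^l\ge\binom l{w_0}(s-1)^{w_0}$. Thus
$$\Theta\ge\binom n{w_0}(s-1)^{w_0}=e^{nv(s)+o(n)}.$$
Letting $\epsilon\to0$ in (4.8) proves (i). ∎

**4.8. Proof of Theorem 4.1 (ii).** Since $k>1/a$, we have $v(k)<\ln k$. Choose $y<1$ with $\ln(yk)>v(k)$, and take $\Psi$ from Lemma 4.2.1.

For $s$ in a neighborhood of $k$ depending only on $k,\delta$, we have $1/a<s\le2k$ and
$$\Psi(\ln s)\ge\ln(1+(s-1)y)+g,\qquad g:=c_3|s-k|,$$
with $c_3=c_3(k,y)>0$. This holds because $\psi$ differs from its tangent only to second order. Now $\omega=\delta$, and there are three cases.

*Case $j=t$.* Since $\binom t{w_1}\binom{n-t}{w_2}\le\binom nw$ and $1+(s-1)y\ge ys$, we get $\Theta\ge(ys)^n$.

*Case $\delta n/(4k)\le j<t$.* Here $\delta n-7\eta\le w<\delta n$. By the binomial theorem, the second factor of $\Theta$ is at least $e^{gj}(s-1)^{w_1}$, and the third is at least $(s-1)^{w_2}$. Hence
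$$\ln\Theta\ge n\bigl(v(s)+g\delta/(4k)-o(1)\bigr).$$

*Case $j<\min(t,\delta n/(4k))$.* The estimates for $w$ and for the second factor still hold. For large $n$ we also have
$$n-t-w_2\le j+7\eta\le(n-t)/(3k).$$
The number $\binom{n-t}{w_2}(s-1)^{w_2}s^{t-n}$ is the probability that a binomial variable with parameters $n-t$ and $1/s\ge1/(2k)$ equals $n-t-w_2$. By Hoeffding's inequality it is at most $e^{-(n-t)/(18k^2)}$. This improves the third factor, and
$$\ln\Theta\ge n\bigl(v(s)+\delta/(18k^2)-o(1)\bigr).$$

Letting $\epsilon\to0$, we conclude that
$$b-v(s)\ge\min\Bigl(\ln(ys)-v(s),\ \frac{c_3\delta|s-k|}{4k},\ \frac{\delta}{18k^2}\Bigr).$$
For $s$ near $k$, the middle term is the smallest. None of the three terms depends on $q$. ∎

## 5. Large alphabets: phase transitions and open problems

By (2.1),
$$D_q(b)=b+a\ln q-\limsup_{n\to\infty}\frac1n\ln B_q(n,\delta n,e^{bn}).\tag{5.1}$$
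We use this formula also for $q=1$, where it gives $D_1(b)=b$. By (2.2), each $D_q$ is non-decreasing and $1$-Lipschitz.

**5.1. Lemma.** *If $p$ is a prime, $r\ge1$ is an integer and $q\ge p^2r$, then*
$$D_q(b)\le D_r(b)+a\ln\frac q{p^2r}+\frac{2\ln p}{p-1}.\tag{5.2}$$

**Proof.** We need the bound of Tsfasman, Vlăduţ and Zink for all large lengths. For a prime $\ell\ne p$, the modular curve $X_0(\ell)$ has genus $\ell/12+O(1)$ and at least $(p-1)(\ell+1)/12$ points over $\mathbf F_{p^2}$ ([TsfaVlaZi], [TsfaVla]).

Given a large $n$, take the least prime $\ell\ge12n/(p-1)$. The curve has at least $n$ points and genus $n/(p-1)+o(n)$. Goppa's construction on $n$ of these points gives
$$\liminf_{n\to\infty}\frac1n\ln B_{p^2}(n,\delta n,1)\ge\Bigl(a-\frac1{p-1}\Bigr)\ln p^2.$$
Now apply Lemma 1.2 (iii) and (5.1). ∎

**5.2. Proof of Theorem 0.6.** (i) Suppose that the inequality fails. By (5.1), for some $s'>s$ and infinitely many $n$ there are sets with at least $q^{an}(s')^{\delta n}$ words and crowding at most $e^{nv(s)}$. Since $v(s')>v(s)$, this contradicts Theorem 4.1 (i).

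(ii) Fix $r$, and in (5.2) take the largest prime $p\le\sqrt{q/r}$. By the prime number theorem, $\limsup_qD_q(b)\le D_r(b)$. Hence the limit exists and equals $\inf_rD_r(b)$. It is non-decreasing and $1$-Lipschitz.

The set of all words over $k$ letters has crowding at most $e^{nv(k)}$. Therefore
$$D_k(v(k))=v(k)-\delta\ln k.\tag{5.3}$$
Together with (i), this determines $D(v(k))$.

(iii) Define the continuous function $s(b)$ by $\delta\ln s(b)=b-D(b)$. By (ii), $s(v(k))=k$.

Let $b$ be near $v(k)$, and let $s$ be slightly smaller than $s(b)$. For some $q$ we have $b-D_q(b)>\delta\ln s$. By (5.1) and Theorem 4.1 (ii), $b\ge v(s)+c|s-k|$. Since $c$ does not depend on $q$, we may let $s\to s(b)$:
$$b-v(s(b))\ge c\,|s(b)-k|.\tag{5.4}$$
Both sides vanish at $b=v(k)$.

Suppose that $D$, and hence $s(b)$, is differentiable there. The left side of (5.4) has a minimum at this point, so its derivative vanishes. This means that $v'(k)\,s'(v(k))=1$. But the vanishing of this derivative and (5.4) also give $s'(v(k))=0$, a contradiction.

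(iv) Define $s$ by $v(s)=\beta\ln q$. For large $q$ we have $s>1/a$ and $s-1=e^{-h(\delta)/\delta}q^{\beta/\delta}$. The quantity to be estimated is
$$E_q:=\bigl(\alpha_q(\delta,\beta)-1+H_q(\delta)\bigr)\ln q=h(\delta)+\delta\ln(1-1/q)-D_q(v(s)).$$
By (i), $D_q(v(s))\ge h(\delta)+\delta\ln(1-1/s)$. Thus $E_q\le(\delta+o(1))/s$.

For the other direction, let $r=\lceil s\rceil=O(q^{1/6})$, and let $p$ be the largest prime not exceeding $\sqrt{q/r}$. By [BaHaPi], the interval $[x-x^{0.525},x]$ contains a prime for all large $x$. The last two terms of (5.2) are therefore $O(p^{-0.475})=O(q^{-0.19})=o(1/s)$. By monotonicity, (5.2) and (5.3),
$$D_q(v(s))\le D_q(v(r))\le h(\delta)+\delta\ln(1-1/r)+o(1/s).$$
Hence $E_q\sim\delta/s$, which is the stated formula. At $\beta=\delta/6$ it gives $\beta_c>\delta/6$. ∎

**5.3. Remark.** The sets attaining the bound at $b=v(k)$ have a simple form. Almost all of the alphabet is divided into classes of $k$ letters. The sequence of classes runs through an algebraic-geometric code, and the letter within each class is free. The transitions of Theorem 0.6 (iii) come from the fact that the size of a class must be an integer, which enters the proof through Lemma 4.2.1.

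**5.4. Problem.** *Compute $D(b)$ between consecutive points $v(k)$.*

Theorem 0.6 and monotonicity determine $D(v(s))$ up to $O(s^{-2})$ as $s\to\infty$.

**5.5. Problem.** *(i) Does $\beta_c(q,\delta)$ have a limit as $q\to\infty$?*

*(ii) Does $\alpha_q(\delta,\beta)$ have singularities inside the solid phase for a fixed finite $q$?*

By Theorems 0.5 and 0.6, all limit points in (i) lie in $[\delta/6,\delta]$.
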